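\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ALG}{\textup{\textsc{ACE}}}
\newcommand{\OFF}{\mathbf{OFF}}
\newcommand{\ON}{\mathbf{ON}}
\newcommand{\cost}{\mathrm{cost}}
\newtheorem{theorem}{Theorem}[section]

\title{Online Admission Control of Service Chains:\\ A Short Amortized Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A service chain request asks for a route that visits $\ell$ network functions,
hosted on nodes of limited capacity. Lukovszki and Schmid proved that their
deterministic online algorithm $\ALG$ is $(1+2\log_2(2\ell+2))$-competitive for
the number of admitted requests, provided that all capacities are at least
$\log_2(2\ell+2)$. We give a simpler proof, for the same algorithm, assumption
and constant. It follows one quantity: the current cost of the chains that the
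offline optimum has yet to use. This quantity starts and ends at zero, and the
theorem is read off from its rises and falls. The usual step of bounding the
optimum by the final prices, through double counting or linear programming
duality, is not needed. For completeness, we include the known
$\Omega(\log\ell)$ lower bound, on an explicit tree network.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a virtualized network, a function such as a firewall or a cache may run on
many nodes, and a connection may have to pass through several such functions in
a prescribed order. Each node can serve only a limited number of connections.
An operator who accepts one \emph{service chain} thus spends capacity at several
nodes at once, and may later have to refuse many others.

The classic remedy, due to Awerbuch, Azar and Plotkin~\cite{AAP}, is to let the
price of a resource grow exponentially with its load, and to turn down expensive
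requests. Lukovszki and Schmid~\cite{LS} brought this rule to service chains.
Their main theorem says that, for capacities logarithmic in the chain length
$\ell$, it is $O(\log\ell)$-competitive, however large the network.

\subsection{Paper Scope}

Our subject is the proof of this theorem~\cite[Theorem~4.4]{LS}. Besides checking
feasibility, the proofs known to us have two halves. One shows that a sum of the
final prices, weighted by capacities, is small compared with the online
solution. The other turns the final prices into an upper bound on the offline
solution. We show that with a different potential function the second half can
be dropped. The offline hardness results of~\cite{LS} are not considered here.

\subsection{Our Contribution}

\begin{enumerate}
\item We prove that the algorithm $\ALG$ of~\cite{LS} is
$(1+2\log_2(2\ell+2))$-competitive if all capacities are at least
$\log_2(2\ell+2)$ (Theorem~\ref{thm:main}). This is exactly the bound obtained
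in~\cite{LS}. The proof is a single amortized count and uses no auxiliary
lemma.
\item The proof does not use that prices increase over time. As an illustration,
we note that the same bound holds, under the same assumption, when all requests
leave after a common finite duration.
\end{enumerate}

The algorithm and its guarantee are not ours, and neither is the estimate for a
single price increase, which we retain from~\cite{AAP,LS}. The earlier proofs
are already elementary. Our contribution is the choice of potential and the
steps that it saves.

\subsection{Outline}

Section~\ref{sec:model} gives the model and reviews earlier proofs.
Section~\ref{sec:alg} states the algorithm and proves the theorem.
Section~\ref{sec:lb} recalls why the bound is asymptotically optimal, and
Section~\ref{sec:summary} concludes.

\section{Model}\label{sec:model}

In the \emph{Online Service Chain Embedding Problem (OSCEP)}~\cite{LS}, the nodes
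of an undirected network $G=(V,E)$ host instances of functions
$F_1,\ldots,F_\ell$. Requests $\sigma=(\sigma_1,\ldots,\sigma_k)$ arrive one at
a time, each a pair of nodes $\sigma_j=(s_j,t_j)$. A \emph{chain} consists of one
instance of each function. We identify a chain $c$ with the set of nodes hosting
these instances, so $|c|\le\ell$. The chain is \emph{eligible} for $\sigma_j$ if
some walk from $s_j$ to $t_j$ of length at most $r$ visits its instances in
order. Our upper bound never uses this definition, and holds equally for a bound
on the stretch or any other fixed notion of eligibility.

When a request arrives, an online algorithm must irrevocably reject it, or admit
it on an eligible chain. A node $v$ may belong to the chains of at most
$\kappa(v)$ admitted requests, where the \emph{capacity} $\kappa(v)$ is a
positive integer.

Write $\ON(\sigma)$ and $\OFF(\sigma)$ for the numbers of requests admitted by an
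online algorithm $\ON$ and by a fixed optimal offline solution $\OFF$. We call
$\ON$ \emph{$\rho$-competitive} if $\OFF(\sigma)\le\rho\cdot\ON(\sigma)$ for all
$\sigma$. For a randomized algorithm, $\ON(\sigma)$ denotes the expectation.
Logarithms are to base~$2$.

\subsection{Putting the Proof into Perspective}

The analysis in~\cite{LS} follows that of virtual circuit routing~\cite{AAP} and
has three lemmata. Lemma~4.1 there gives feasibility. Lemma~4.2 bounds a
capacity-weighted sum of node costs from above. Lemma~4.3 bounds the final value
of this sum from below: it uses monotonicity to carry every rejection over to
the final prices, and then counts the pairs of a node and an offline chain in
two ways.

The main alternative is the primal-dual method of Buchbinder and
Naor~\cite{BN06,BN09}. It has been applied to virtual networks~\cite{EMSS} and to
function placement~\cite{EMP}, and Tr\"obst and Udwani~\cite{TU} give a compact
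version for fractional hypergraph matching. These proofs introduce variables for
resources and for requests, bound their total by the online profit, verify that
the final values satisfy a covering program, and invoke weak duality. The last
two steps play the role of Lemma~4.3.

Our proof has no such certificate to construct or verify. A rejection is settled
when it occurs, at the prices that caused it, and the final prices never appear.
This is possible because our potential depends on the offline solution, as is
customary in amortized competitive analysis~\cite{ST}. The closest precedent we
know is the potential of Aspnes et al.~\cite{AAFPW} for minimizing congestion,
a problem without rejections. It weights the exponential price of each edge by a
constant minus the relative offline load placed on it so far. Ours can be viewed
as a counterpart for admission control, in which the weight of a node is the
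offline load still to come. A potential depending on the offline state is also
used by Bienkowski et al.~\cite{BDDPS}, for admitting transactions to a payment
channel.

\section{Competitive Online Algorithm}\label{sec:alg}

Let $\mu=2\ell+2$. At any moment, the \emph{relative load} $\lambda_v$ of a node
$v$ is the number of requests the online algorithm has admitted on chains
containing $v$, divided by $\kappa(v)$. The current \emph{price} of $v$ and the
current \emph{cost} of a chain $c$ are
\[
p_v=\mu^{\lambda_v}
\qquad\text{and}\qquad
\cost(c)=\sum_{v\in c}(p_v-1).
\]
Every term of this sum is nonnegative, and initially zero.

\subsection{Algorithm}

The algorithm $\ALG$ of~\cite{LS}, where $p_v-1$ is written $w_v/\kappa(v)$, has
one rule:
\begin{itemize}
\item If the arriving request has an eligible chain of cost at most $\ell$,
admit it on any such chain. If it has none, reject it.
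\end{itemize}

\subsection{Analysis}

We watch the total cost of the chains that $\OFF$ has reserved for future
requests. Each request of $\OFF$ that $\ALG$ rejects takes more than $\ell$ out
of this total, and only the admissions of $\ALG$ put anything in.

\begin{theorem}[Lukovszki and Schmid]\label{thm:main}
Suppose that $\kappa(v)\ge\log\mu$ for every node $v$. Then $\ALG$ respects all
capacities, and for every request sequence $\sigma$,
\[
\OFF(\sigma)\le(1+2\log\mu)\cdot\ALG(\sigma).
\]
In particular, $\ALG$ is $O(\log\ell)$-competitive.
\end{theorem}

\begin{proof}
A chain through a full node costs at least $\mu-1>\ell$, so $\ALG$ never exceeds
a capacity.

Make a list of the chains of $\OFF$, with one entry for each request it admits.
Strike out an entry when its request arrives, just before $\ALG$ decides on it.
Let
\[
\Phi=\text{the total current cost of the chains still on the list.}
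\]
At the start $\Phi=0$, because all costs are zero. At the end $\Phi=0$, because
the list is empty. In between, $\Phi$ changes in two ways.

\emph{An entry is struck out.} Then $\Phi$ falls by the cost of its chain, which
is nonnegative. If $\ALG$ goes on to reject the request, this cost exceeds
$\ell$, since the chain is eligible.

\emph{$\ALG$ admits a request on a chain $c$.} Then the price $p_v$ of each
$v\in c$ rises by
\begin{equation}\label{eq:step}
p_v\bigl(\mu^{1/\kappa(v)}-1\bigr)\le p_v\,\frac{\log\mu}{\kappa(v)},
\end{equation}
by the inequality $2^x-1\le x$ for $x=(\log\mu)/\kappa(v)\in[0,1]$. Since $\OFF$
is feasible, at most $\kappa(v)$ entries contain $v$. So $\Phi$ rises by at most
\[
\sum_{v\in c}p_v\log\mu=\bigl(\cost(c)+|c|\bigr)\log\mu\le 2\ell\log\mu .
\]

The total fall equals the total rise. Hence $\ALG$ rejects at most
$(2\log\mu)\cdot\ALG(\sigma)$ of the requests admitted by $\OFF$. It admits at
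most $\ALG(\sigma)$ of them, and the bound follows.
\end{proof}

\noindent\textbf{Remarks.}
The proof is complete; we add three variations.

\emph{Fractional capacities.}
Integrality was used only for feasibility, and the theorem holds without it.
Every node on a chain of cost at most $\ell$ has price at most $\ell+1=\mu/2$.
By~\eqref{eq:step}, an admission at most doubles this price. So $p_v\le\mu$, that
is, $\lambda_v\le1$, at all times.

\emph{Small capacities.}
For integer capacities, the assumption $\kappa(v)\ge\log\mu$ entered only
in~\eqref{eq:step}. If we know only that $\kappa(v)\ge b>0$ for all $v$, then
convexity of $x\mapsto\mu^x$ gives~\eqref{eq:step} with $b(\mu^{1/b}-1)$ in place
of $\log\mu$. The ratio becomes $1+2b(\mu^{1/b}-1)$. This is still $O(\log\ell)$
for $b=\varepsilon\log\mu$ with any fixed $\varepsilon>0$. Bounds of this shape
are familiar from multi-unit auctions~\cite{BGN}.

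\emph{Finite durations.}
Keep the assumption of Theorem~\ref{thm:main}. Suppose that $\sigma_j$ arrives at
time $a_j$, where $a_1\le\dots\le a_k$, and, if admitted, holds its chain during
$[a_j,a_j+D)$, for a common $D>0$. Loads and capacity constraints, also those of
$\OFF$, now count only active requests. Prices can fall, and in the end all costs
are zero again. Nevertheless $\ALG$ is feasible as before, and its ratio is
unchanged.

To see this, compute the cost of the entry of $\sigma_j$ from those requests
admitted by $\ALG$ so far that are still active at time $a_j$. Departures then do
not change $\Phi$, and an entry has its true cost when it is struck out. The
admission of $\sigma_i$ affects only entries with $a_i\le a_j<a_i+D$. In $\OFF$,
their requests are all active when the last of them arrives, so at most
$\kappa(v)$ of these entries contain $v$. The prices in these entries are at most
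the current ones, so~\eqref{eq:step} still bounds each increase. The rest of the
proof is the same.

\section{Optimality}\label{sec:lb}

The matching lower bound is~\cite[Theorem~5.1]{LS}, and its argument goes back
to~\cite{AAP}. We reproduce that argument, adding only an explicit network that
forces the intended chains.

\begin{theorem}\label{thm:lb}
For all integers $\ell,\kappa\ge1$, there is a tree network with all capacities
equal to $\kappa$ and length bound $r=\ell-1$ on which every $\rho$-competitive
online algorithm, deterministic or randomized, has
$\rho\ge(\lfloor\log\ell\rfloor+1)/2$.
\end{theorem}

\begin{proof}
Let $h=\lfloor\log\ell\rfloor$ and $N=2^h$. Start with a path
$(v_1,\ldots,v_N)$, where $v_a$ hosts only $F_a$. For each $i=0,\ldots,h$, divide
it into $2^i$ blocks of $N/2^i$ consecutive nodes. Extend every block
$(v_a,\ldots,v_b)$ to a path of $\ell$ nodes, with $a-1$ new nodes before $v_a$
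and $\ell-b$ new nodes after $v_b$. A new node in position $y$ of this path hosts
only $F_y$. The request of the block goes from the first node of this path to
the last. The network is a tree and these two nodes are at distance $r$, so the
only eligible chain consists of all nodes of the extended path.

In phase $i=0,\ldots,h$, issue $\kappa$ copies of the request of each of the
$2^i$ blocks. Let $x_i$ be the expected number that the online algorithm admits
in phase $i$; it does not depend on whether later phases follow. Each of these
requests uses $N/2^i$ of the nodes $v_1,\ldots,v_N$, whose total capacity is
$N\kappa$. Thus $\sum_i 2^{-i}x_i\le\kappa$.

The extended paths of one phase are disjoint. If the input stops after phase
$j$, an offline solution can therefore admit that entire phase, so
$2^j\kappa\le\rho\sum_{i\le j}x_i$. Dividing by $2^j$ and summing over $j$ gives
\[
(h+1)\kappa\le\rho\sum_{i=0}^h x_i\sum_{j=i}^h2^{-j}
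\le2\rho\sum_{i=0}^h2^{-i}x_i\le2\rho\kappa. \qedhere
\]
\end{proof}

\section{Summary and Conclusion}\label{sec:summary}

For capacities at least $\log(2\ell+2)$, the guarantee of $\ALG$ follows from
balancing one account, the cost of the offline chains still to come. An
admission adds at most $2\ell\log\mu$ to it, and the rejection of an offline
request removes more than $\ell$. The account starts and ends at zero by
definition, so no bound on its final value has to be proved. It may be worth
trying the same potential on other admission problems in which prices can fall,
such as those with preemption or migration.

{\small
\begin{thebibliography}{99}

\bibitem{AAFPW}
J.~Aspnes, Y.~Azar, A.~Fiat, S.~Plotkin, and O.~Waarts.
On-line routing of virtual circuits with applications to load balancing and
machine scheduling. \emph{J. ACM}, 44(3):486--504, 1997.

\bibitem{AAP}
B.~Awerbuch, Y.~Azar, and S.~Plotkin.
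Throughput-competitive on-line routing.
In \emph{Proc. 34th FOCS}, pages 32--40, 1993.

\bibitem{BGN}
Y.~Bartal, R.~Gonen, and N.~Nisan.
Incentive compatible multi unit combinatorial auctions.
In \emph{Proc. 9th TARK}, 2003.

\bibitem{BDDPS}
M.~Bienkowski, J.~Dallot, D.~Danelski, M.~Pacut, and S.~Schmid.
Competitive transaction admission in PCNs: Online knapsack with positive and
negative items. arXiv:2604.08205, 2026.

\bibitem{BN06}
N.~Buchbinder and J.~Naor.
Improved bounds for online routing and packing via a primal-dual approach.
In \emph{Proc. 47th FOCS}, 2006.

\bibitem{BN09}
N.~Buchbinder and J.~Naor.
Online primal-dual algorithms for covering and packing.
\emph{Mathematics of Operations Research}, 34(2):270--286, 2009.

\bibitem{EMP}
G.~Even, M.~Medina, and B.~Patt-Shamir.
Competitive path computation and function placement in SDNs.
arXiv:1602.06169, 2016.

\bibitem{EMSS}
G.~Even, M.~Medina, G.~Schaffrath, and S.~Schmid.
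Competitive and deterministic embeddings of virtual networks.
\emph{Theoretical Computer Science}, 2013. arXiv:1101.5221.

\bibitem{LS}
T.~Lukovszki and S.~Schmid.
Online admission control and embedding of service chains.
arXiv:1506.04330, 2015.

\bibitem{ST}
D.~D. Sleator and R.~E. Tarjan.
Amortized efficiency of list update and paging rules.
\emph{Communications of the ACM}, 28(2):202--208, 1985.

\bibitem{TU}
T.~Tr\"obst and R.~Udwani.
Almost tight bounds for online hypergraph matching.
arXiv:2402.08775, 2024.

\end{thebibliography}
}

\end{document}
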